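\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Obs}{\mathit{Obs}}

\title{A short proof that sabotage games with hidden deletions are EXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing through a network under attack is difficult when damage can be detected only from nearby. Raju, Bakirtzis, and Topcu model this task as a sabotage game on a directed graph, in which a traveler sees where a saboteur moves but not always which vertices he deletes. They show that deciding whether the traveler can guarantee a win is EXPTIME-complete. Their lower bound uses six kinds of gadgets to make the two players check each other's moves. We give a simpler proof, starting from the same fact that alternating polynomial space equals exponential time. Our only gadget is a directed path, and the saboteur patrols a ring without tracking the state of the simulated machine. The lower bound holds for every fixed finite budget of at least one deletion when the traveler observes adjacent vertices. Both bounds apply to reachability and B\"uchi objectives, whether or not meeting the saboteur counts as a loss.
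\end{abstract}

\section{Introduction}

Games on graphs give a precise way to ask whether a network stays available while an adversary damages it. In van Benthem's \emph{sabotage game}~\cite{vanBenthem}, a \emph{traveler} heads for a target, and a \emph{saboteur} removes an edge after each of her moves. Deciding the winner is PSPACE-complete~\cite{LR}.

A real intruder has limited reach and resources, and the damage may go unnoticed. Raju, Bakirtzis, and Topcu~\cite{RBT} therefore let the saboteur walk along his own edges and delete a bounded number of the vertices he visits. The traveler detects deletions only within her field of view. The main theorem of~\cite{RBT} is that solving this game for the traveler is EXPTIME-complete, already with a budget of one and a view of the adjacent vertices.

Their lower bound rests on an idea that we keep: the traveler's knowledge can store a tape. A vertex becomes doubtful when the saboteur passes through it, and trustworthy again when the traveler inspects it. Most of their construction serves to control these visits. Both players follow the state of an alternating machine. The saboteur announces and writes symbols, and the traveler acknowledges or disputes his claims. Escape routes punish his deviations, and threats of capture punish hers.

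We remove this dialogue by letting the saboteur visit \emph{every} tape vertex, cell after cell. The traveler reads a symbol by walking through a vertex just before he visits the cell. She writes a symbol by looking back at the vertices for that symbol just after he leaves. On her next visit to the cell, these are the only tape vertices she can trust. She also has enough parallel routes that his actual deletions do her no harm, so he never needs to be punished.

\vspace{1em}
\noindent\textbf{Contributions}

We reprove the main theorem of~\cite{RBT} without using any result of that paper. Table~\ref{tab:comparison} compares the two reductions.
\begin{enumerate}[leftmargin=*]
\item We give a direct reduction from alternating polynomial space, built from disjoint paths and four edge rules (Theorem~\ref{thm:lower}). It uses directed graphs, observation of adjacent vertices, and any fixed finite budget $m\geq1$. This reduction is the new part of the paper.
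\item We include the matching upper bound, for arbitrary budgets and observation functions (Theorem~\ref{thm:upper}). The algorithm is essentially that of~\cite{RBT}. We justify it by showing that the traveler's knowledge is always an interval of sets, truncated by the budget.
\end{enumerate}
We do not revisit the special cases for which~\cite{RBT} gives polynomial time or polynomial space bounds.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{The two reductions from alternating Turing machines.}
\label{tab:comparison}
\begin{tabularx}{\columnwidth}{lXX}
 & \textbf{Raju et al.~\cite{RBT}} & \textbf{This paper}\\[.4em]
Gadgets & input, eraser, $\forall$, $\exists$, accept, reject & a directed path\\
State tracked by & both players & the traveler\\
Escape routes & used & none\\
Capture rule & used & optional\\
Budget & $m=1$ & any finite $m\geq1$
\end{tabularx}
\end{table}

\section{Sabotage games}

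We recall the model of~\cite{RBT}. Deleted vertices are called \emph{marked}.

\begin{definition}
A sabotage game $G=\langle V,E_T,E_B,$ $\iota_T,\iota_B,m,\Obs,F\rangle$ consists of
\begin{itemize}[leftmargin=*]
\item a finite vertex set $V$ with final vertices $F\subseteq V$;
\item directed edges $E_T$ and a start $\iota_T$ for the traveler;
\item directed edges $E_B$ and a start $\iota_B$ for the saboteur;
\item a budget $m\in\mathbb N\cup\{\infty\}$; and
\item a field of view $\Obs(t)\subseteq V$ for each $t\in V$.
\end{itemize}
\end{definition}

A \emph{configuration} $(t,b,T)$ lists the traveler's vertex, the saboteur's vertex, and the marked set.

\begin{definition}[Play]
A play starts at $(\iota_T,\iota_B,\emptyset)$. In a round from $(t,b,T)$, the traveler first follows an edge $(t,t')\in E_T$. The saboteur then follows an edge $(b,b')\in E_B$ and chooses $T'$ with
\[
T\subseteq T'\subseteq T\cup(\{b,b'\}\setminus\{t'\}),\qquad |T'|\leq m.
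\]
The next configuration is $(t',b',T')$, of which the traveler observes $(t',b',T'\cap\Obs(t'))$.
\end{definition}

The traveler loses on entering a marked vertex, and a player with no move loses. Under the \emph{reachability} objective, she wins by arriving at a configuration with $t\in F$ without having lost. Under the \emph{B\"uchi} objective, she must do so infinitely often.

\begin{definition}[Strategy for the traveler]
A strategy chooses the traveler's next move as a function of her observations so far. It is winning if she wins every play in which she follows it.
\end{definition}

\begin{remark}
The reduction in~\cite{RBT} also uses a capture rule, under which the traveler loses if the players share a vertex. All our proofs hold with or without this rule.
\end{remark}

\section{Solving sabotage games}

After stating the two standard facts we need, we prove the upper bound and then the lower bound.

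\subsection{Graph games and complexity classes}

\subsubsection{Games of perfect information}
For a reachability or B\"uchi game of perfect information on a finite arena, the winner and a memoryless winning strategy can be computed in time polynomial in the size of the arena. For reachability, linear time suffices~\cite{GTW}.

\subsubsection{Alternating Turing machines}
In an alternating Turing machine (ATM), player $\exists$ chooses the transition at existential states, and player $\forall$ chooses it at universal states. An input is accepted if $\exists$ can force the machine into its accepting state. The languages accepted by ATMs in polynomial space are exactly those in EXPTIME~\cite{CKS}. As usual, we take a single tape. Halting states have no transitions. Every other state has two transitions for each scanned symbol, numbered $0$ and $1$, which may have the same effect.

\subsection{The traveler's problem}

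The traveler needs to remember just two sets: the vertices $K$ that she has seen marked, and a set $U$ outside which she knows there are no marks.

\begin{theorem}\label{thm:upper}
Given a sabotage game $G$ on $N$ vertices with either objective, one can decide whether the traveler has a winning strategy, and compute one if she does, in time $2^{O(N)}$.
\end{theorem}

\begin{proof}
For $K\subseteq U\subseteq V$, put
\[
[K,U]=\{T : K\subseteq T\subseteq U,\ |T|\leq m\}.
\]
Call a move \emph{unsafe} if it enters a vertex of some marked set compatible with the traveler's observations. A winning strategy makes no unsafe move before it has won. We claim that after safe moves, the compatible marked sets form a family $[K,U]$.

Initially the family is $[\emptyset,\emptyset]$. Suppose it is $[K,U]$, the traveler moves safely to $t'$, and the saboteur moves from $b$ to $b'$. Let $U'=U\cup(\{b,b'\}\setminus\{t'\})$. The new marked set lies in $[K,U']$, and each $T'\in[K,U']$ can arise from $T'\cap U\in[K,U]$. Observing $P=T'\cap\Obs(t')$ leaves exactly
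\begin{equation}\label{eq:update}
[\,K\cup P,\ U'\setminus(\Obs(t')\setminus P)\,],
\end{equation}
which proves the claim.

Define a game $\bar G$ of perfect information on tuples $(t,b,K,U)$. The traveler picks $t'$ and loses if the move is unsafe. Her opponent picks $b'$ and a possible observation $P$, and the sets are updated by~\eqref{eq:update}. Captures, dead ends, and the objective depend only on the players' vertices and are treated as in $G$.

Histories of $\bar G$ are sequences of observations, so the traveler's strategies transfer between the games. A strategy that wins $\bar G$ wins $G$, since the true marked set always lies in $[K,U]$. Conversely, each play of $\bar G$ that she loses comes from a play of $G$ that she loses. For finite plays this follows from the claim, and for infinite plays from the claim and K\"onig's lemma.

There are at most $N^23^N$ tuples, each with at most $N^22^N$ outcomes of a round. Hence $\bar G$ can be built and solved in time $2^{O(N)}$.
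\end{proof}

For finite $m$, each of $K$ and $P$ has $O(N^m)$ values. Reachability then takes time $2^NN^{2m+O(1)}$, which is within the bound $O(4^NN^{2m})$ of~\cite{RBT}.

We turn to the lower bound. Fix an integer $m\geq1$ and a polynomial-space ATM $M$. On input $w$, let $M$ use cells $0,\dots,n-1$, starting at cell $0$, where $n\geq\max(3,|w|)$ is polynomial in $|w|$. We build a game $G_{M,w}$ with budget $m$.

\paragraph{Stage 1 [Making the head move right]}
Close the tape into a cycle. Using fresh states, replace each left move by $n-1$ right moves. The first does the writing and keeps the number of the original transition, and the others leave the tape unchanged. Start on a blank tape with $n$ further states, each having a single transition, which write $w$ padded with blanks and then enter the initial state of $M$. All fresh states are existential and offer no choice. Acceptance is unchanged, and step $r=0,1,\dots$ now takes place at cell $r\bmod n$.

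List each transition $m+2$ times, and number the resulting list $\Delta=\{1,\dots,k\}$. For $c\in\{0,1\}$, let $\Delta_c\subseteq\Delta$ contain all transitions from existential states and the $c$-th transitions from universal states, with all their copies. Let $\tau_0$ be a copy of the first transition. Call a transition \emph{accepting} if it enters the accepting state.

In the \emph{run game}, for $r=1,2,\dots$, player $\forall$ names a bit $c_r$, and player $\exists$ answers with $\tau_r\in\Delta$ such that
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\tau_r\in\Delta_{c_r}$;
\item $\tau_r$ leaves the state that $\tau_{r-1}$ enters; and
\item if $r\geq n$, then $\tau_r$ reads the symbol that $\tau_{r-n}$ writes.
\end{enumerate}
Player $\exists$ wins if an accepting transition is eventually played. Rules (R2) and (R3) say that the transitions form a run, and (R1) gives $\forall$ the choice at universal states. Thus $\exists$ has a winning strategy exactly when $M$ accepts $w$.

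\paragraph{Stage 2 [Building the graph]}
Cell indices are taken modulo $n$. For each cell $i$ and each $\tau\in\Delta$, the \emph{track} $(i,\tau)$ is a path of traveler edges on $k+3$ new vertices,
\[
e_{i,\tau}\to x_{i,\tau}\to g_{i,\tau}\to\cdots\to z_{i,\tau}.
\]
The four named vertices are its \emph{entry}, \emph{tape vertex}, \emph{gate}, and \emph{end}. The traveler also has the edges
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $z_{i,\tau}\to e_{i+1,\sigma}$, if $\sigma$ leaves the state that $\tau$ enters;
\item $z_{i,\tau}\to x_{i,\sigma}$, if $\sigma$ reads the symbol that $\tau$ writes.
\end{enumerate}
For each cell, add two \emph{posts} $p_{i,0},p_{i,1}$ and two vertices $u_i,v_i$. For all cells $i,j$ and bits $c,c'$, the saboteur has the edges
\begin{enumerate}[label=(E\arabic*),leftmargin=*,start=3]
\item $p_{i,c}\to u_i\to v_i\to x_{i,1}\to\cdots\to x_{i,k}\to p_{i+1,c'}$;
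\item $p_{i,c}\to g_{j,\sigma}$, unless both $j=i$ and $\sigma\in\Delta_c$.
\end{enumerate}
We call the edges (E3) his \emph{patrol}. His only edge out of a gate is a loop, so he never leaves a gate once he enters it.

The final vertices are the ends of the tracks of accepting transitions, and each has a loop for the traveler. Set $\iota_T=e_{0,\tau_0}$ and $\iota_B=u_0$, and let $\Obs(t)$ be the set of $E_T$-successors of $t$. For fixed $M$ and $m$ we have $k=O(n)$, so $G_{M,w}$ has $O(n^3)$ vertices and is computable in polynomial time.

\paragraph{Stage 3 [Matching plays with runs]}
Cut a play into \emph{steps} $0,1,\dots$, each consisting of $k+3$ consecutive configurations. The traveler is \emph{on schedule} if in each step $r$ so far she runs through a track of cell $i=r\bmod n$, starting at its entry. Unless the saboteur has moved to a gate, the players' vertices during such a step are the columns of
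\[
\setlength{\arraycolsep}{3pt}
\begin{array}{l|cccccc}
\text{traveler}&e_{i,\tau}&x_{i,\tau}&g_{i,\tau}&\cdots&\bullet&z_{i,\tau}\\
\text{saboteur}&u_i&v_i&x_{i,1}&\cdots&x_{i,k}&p_{i+1,c}
\end{array}
\]
where $\bullet$ is the predecessor of $z_{i,\tau}$. He reaches the tape vertices of cell $i$ after she has left $x_{i,\tau}$. He has left them by the time she observes from $z_{i,\tau}$, and he does not return to them before step $r+n$. This gives the following.

\medskip
\noindent\fbox{\parbox{\dimexpr\columnwidth-2\fboxsep-2\fboxrule\relax}{%
\textbf{Invariant:} A traveler on schedule never meets the saboteur at a tape vertex. When she crosses a tape vertex in step $r$, the tape vertices of that cell are all unmarked if $r<n$. If $r\geq n$, they carry the same marks as at the end of step $r-n$.}}
\medskip

\begin{proposition}\label{prop:complete}
If $\exists$ has a winning strategy in the run game, then the traveler has a winning strategy in $G_{M,w}$ for both objectives.
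\end{proposition}

\begin{proof}
The traveler stays on schedule and follows the strategy of $\exists$. The only vertices of a track that the saboteur can ever reach are its tape vertex and its gate. Step $0$ is safe by the invariant, since he reaches no post before that step ends.

At the end of step $r-1$, let $i=r\bmod n$. If the saboteur is at $p_{i,c}$, she takes $c_r=c$. Otherwise he is at a gate, and she takes $c_r=0$. The strategy of $\exists$ answers with a transition, whose copies give $m+2$ tracks in cell $i$.

She knows which of their tape vertices are marked. If $r<n$, none is. If $r\geq n$, she saw all of them at the end of step $r-n$, by (R3) and (E2). By the invariant, this information remains valid until she crosses. At most $m$ of the tracks have a marked tape vertex, and at most one has the saboteur at its gate. She uses (E1) to enter a remaining track $(i,\tau_r)$.

Its tape vertex is safe. Its gate has never been visited by the saboteur, since he would still be there. Nor can he reach it during this step: he cannot leave another gate, and by (R1) it receives no edge from $p_{i,c_r}$. So she arrives at the end of the track without meeting him or a mark.

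Eventually $\tau_r$ is accepting. She then reaches a final vertex and loops there forever.
\end{proof}

\begin{proposition}\label{prop:sound}
If the traveler has a winning strategy in $G_{M,w}$ for either objective, then $\exists$ has a winning strategy in the run game.
\end{proposition}

\begin{proof}
Let $\pi$ be her strategy. The saboteur always has a move, so $\pi$ reaches $F$ in every play. Given bits $c_1,c_2,\dots$, let $\rho$ be the play of $\pi$ in which he patrols, marks nothing, and ends each step $r-1$ at $p_{r\bmod n,\,c_r}$. We show by induction that, until she reaches $F$, she is on schedule and her tracks $(r\bmod n,\tau_r)$ obey (R1)--(R3). Step $0$ is forced. Suppose the claim holds through step $r-1$, she has not reached $F$, and $i=r\bmod n$.

\emph{Rules (R1) and (R2).} Her next move leads to the entry or the tape vertex of some track $(j,\sigma)$. From there she must cross $g_{j,\sigma}$ before reaching $F$. If $p_{i,c_r}$ had an edge to this gate, the saboteur could move there at once, mark it, and defeat $\pi$. Hence $j=i$ and $\sigma\in\Delta_{c_r}$, by (E4). Her edges of type (E2) stay in cell $i-1\neq i$, so she used (E1). She is therefore on schedule, and $\tau_r=\sigma$ obeys (R1) and (R2).

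\emph{Rule (R3).} Suppose $r\geq n$ and $\sigma$ does not read the symbol that $\tau_{r-n}$ writes. Let the saboteur move as in $\rho$, but mark $x_{i,\sigma}$ as he leaves it in step $r-n$. From that moment to the end of step $r-1$, the traveler in $\rho$ is either past the gate of track $(i,\tau_{r-n})$ or on a track of another cell. None of these vertices is equal or adjacent to $x_{i,\sigma}$; for $z_{i,\tau_{r-n}}$, this is our assumption on $\sigma$. She thus receives the same observations as in $\rho$, and $\pi$ again sends her to $e_{i,\sigma}$. Its only successor is marked, a contradiction.

This completes the induction. Each $\tau_r$ depends only on $c_1,\dots,c_r$, so these answers form a strategy for $\exists$. The strategy is winning because $\rho$ reaches $F$ for every choice of bits.
\end{proof}

Stage 1 and the two propositions prove the following.

\begin{theorem}\label{thm:lower}
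For every finite budget $m\geq1$ and either objective, $M$ accepts $w$ exactly when the traveler has a winning strategy in $G_{M,w}$.
\end{theorem}

Every language in EXPTIME is accepted by some such $M$. With Theorem~\ref{thm:upper}, we obtain the main theorem of~\cite{RBT}.

\begin{corollary}
Deciding whether the traveler has a winning strategy in a sabotage game is $\mathrm{EXPTIME}$-complete for both reachability and B\"uchi objectives. It remains so for every fixed finite budget $m\geq1$ when she observes exactly the adjacent vertices.
\end{corollary}

\begin{remark}
The meaning of ``adjacent'' does not matter. Proposition~\ref{prop:complete} needs only that $\Obs(t)$ contains the $E_T$-successors of $t$. Proposition~\ref{prop:sound} holds unchanged if $\Obs(t)$ also contains $t$, or any vertices joined to $t$ in either direction by an edge of either player.
\end{remark}

\section{Related work}

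The closest work is that of Raju, Bakirtzis, and Topcu~\cite{RBT}, which contains the only earlier proof of this theorem that we know. The model, the theorem, and the encoding of a tape by possible deletions are theirs. So are the use of edges meant only for looking, like (E2), and the arena of suspected and discovered marks in the upper bound. In their reduction, the saboteur writes by visiting and the traveler erases by looking. We exchange these roles. Erasing a cell requires no knowledge of the computation, which is why a patrol suffices.

Reif~\cite{Reif} introduced the knowledge construction for games of imperfect information and proved exponential-time lower bounds for them; see also Chatterjee, Doyen, Henzinger, and Raskin~\cite{CDHR}. In such lower bounds, the opponent secretly monitors one tape cell and so forces the other player to be honest about all of them. Our argument for (R3) uses this idea, with a hidden mark as the monitor.

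The run game is a variant of the two-player tiling games of Chlebus~\cite{Chlebus}, with (R2) as the horizontal constraint and (R3) as the vertical one. Giving the traveler more parallel routes than the saboteur can destroy is also a familiar device. It appears as multiple edges in the work of L\"oding and Rohde~\cite{LR}, and as gadgets larger than the budget in that of Brihaye et al.~\cite{Brihaye}.

Quantitative sabotage games~\cite{Brihaye} and cops and robbers~\cite{Kinnersley} give EXPTIME-complete problems under perfect information. There the budget or the number of pursuers grows with the input, whereas here one hidden mark is enough. More recently, Gierasimczuk and Thoft~\cite{GT} studied sabotage games in temporal and epistemic logics, and Berg\'e, Dailly, and Gerard~\cite{Nemesis} proved PSPACE-completeness for an escape game with edge deletions. These papers concern different games from the one treated here.

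\section{Conclusion}

The hardness of sabotage games with hidden deletions has a short explanation. The traveler's edges enforce the succession of machine states, the saboteur's posts supply the universal choices, and the possibility of one unseen mark keeps the tape consistent. An adversary who patrols a ring and threatens a single deletion is enough to make guaranteed routing in a directed network, under local observation, EXPTIME-hard.

\end{document}
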